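\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lam}{\Lambda}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}

\title{Does the Studentized Quadratic Covariation of $R$ and $R^2$\\ Have the Sign of the Leverage Effect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the mean of the studentized quadratic covariation between a continuous martingale return and its square, in the infill limit. This mean drives the asymmetry test of Jiang, Okhrin and Rockinger, and it is proportional to the mean of the Choe--Lee realized skewness. When volatility is a geometric Brownian motion, we obtain an exact formula for every window length. The mean has the sign of the leverage correlation if volatility drifts down, and the opposite sign if it drifts up. For driftless (SABR) volatility it is exactly zero, which extends a centering identity of Elie, Rosenbaum and Yor. In the stationary Heston model the sign is always correct. In the stationary log-normal model it is reversed on short windows when log-volatility has variance above $1/2$. For the demeaned statistic under fractional volatility, it is reversed on short windows when the Hurst index exceeds $5/6$. Studentizing after aggregation keeps the exact null law and gives the correct sign in all these models.
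\end{abstract}

\section{Introduction}

The leverage effect makes returns skewed. For a continuous martingale return $R$ with enough moments, $\E[R_T^3]=\frac32\E[L]$, where $L=[R,R^2]_T$ \citep{CL2014,NP2021}. \citet{JOR2026a}, henceforth JOR, turn $L$ into a test. They divide it by its conditional standard deviation under the null that volatility is independent of the Brownian motion driving returns. The ratio $\tau$ is then exactly standard normal, and the test averages it over many windows.

The power of this test depends on $\E[\tau]$. JOR observe that $\E[\tau]=a\rho$, where $\rho$ is the leverage correlation and $a$ is a model constant, and they prove consistency provided that $a\rho\ne0$. They estimate the constant of their demeaned statistic by simulation at one Heston calibration, and they read a rejection in the negative tail as negative leverage. This reading needs $a>0$. We ask whether that inequality holds. It is not automatic, because under leverage the denominator of $\tau$ responds to the same shocks as the numerator.

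Our main result settles the question for the volatility $d\sigma_t=\mu\sigma_t\,dt+\xi\sigma_t\,dB_t$ of \citet{HW1987}. We derive an exact formula for $a$, which shows that for every window length
\begin{equation}\label{eq:intro}
\operatorname{sign}\E[\tau]=-\operatorname{sign}(\mu\rho),
\qquad\text{although}\qquad
\operatorname{sign}\E[L]=\operatorname{sign}\rho .
\end{equation}
For the SABR volatility of \citet{Hagan2002}, where $\mu=0$, studentization therefore removes the leverage effect from the mean completely, and the undemeaned test is inconsistent for every $\rho$.

We then turn to stationary models. For smooth one-factor diffusions, the term of order $T^{1/2}$ in $a$ always cancels. We identify the term of order $T^{3/2}$, which can have either sign. For the stationary Heston model we give a second exact formula, which proves $a>0$ for all parameters and windows. The demeaned statistic avoids the cancellation, but it has the wrong sign on short windows under fractional volatility with $H>5/6$. At any prescribed window length it also has the wrong sign for some bounded diffusive volatility. Finally, we give a pooled statistic that has the correct sign in all our models.

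Two lines of earlier work are closest. The first concerns the ratio bias of realized skewness. The infill limit of the Choe--Lee skewness of one window is $\sqrt3\,\tau$. \citet{NP2021} note that such ratios are biased. \citet[Proposition~1]{JOR2026b} give a second-order approximation to the bias, which decays like the reciprocal of the number of windows entering the ratio. Our formulas give the exact mean for one window, and show that the bias can equal or exceed the whole signal.

The second line is probabilistic. After a time change, $\tau$ is a multiple of $S^{-3/2}\int_0^SZ_s\,ds$, with $Z$ a Brownian motion and $S$ a stopping time. \citet{ERY2014} discovered that this variable is centered when $S$ is the first hitting time of a level. They also showed that centering fails for the exit time of an asymmetric interval. \citet{RY2013a,RY2013b} gave further proofs for the hitting time. The SABR case of \eqref{eq:intro} provides a continuum of stopping times with the centering property, and their identity is the limit $T\to\infty$ (Corollary~\ref{cor:ery}). Our identity is similar in spirit to the parameter-free expectations of \citet{DMY2000}. Its proof rests on the beta--gamma law of \citet{Yor1992}. We express leverage through the Malliavin derivative of volatility, as in \citet{ALV2007}.

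Section~\ref{sec:background} sets out the statistics and the models. Section~\ref{sec:main} treats the martingale statistic. Section~\ref{sec:demeaned} treats the demeaned statistic and the pooled test, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Model and Background}\label{sec:background}

\subsection{Setup: the window statistics}

Let $B$ and $B^\perp$ be independent Brownian motions in a filtration $(\F_t)$, and let $W=\rho B+\sqrt{1-\rho^2}B^\perp$ with $\rho\in[-1,1]$. The volatility $\sigma$ is continuous, adapted, and determined by $\F_0$ and $B$. Write
\[
v_t=\sigma_t^2,\qquad \Lam_t=\int_0^tv_u\,du,\qquad
R_t=\int_0^t\sigma_u\,dW_u,\qquad M_t=\int_0^t\sigma_u\,dB_u .
\]
Thus $R$ is a martingale, as in Section~3 of JOR. On the window $[0,T]$ put
\[
h_u=\Lam_T-\Lam_u,\qquad c=\frac1T\int_0^Tu\,d\Lam_u,\qquad
N=\bigl\{(\Lam_T-c)^3+c^3\bigr\}^{1/2}\ge\tfrac12\Lam_T^{3/2}.
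\]
The quadratic covariation and its demeaned version are
\[
L=2\int_0^TR_u\,d\Lam_u,\qquad L^0=L-2cR_T .
\]
Their conditional variances under the null are $V=4\int_0^T h^2d\Lam=\frac43\Lam_T^3$ and $V^0=4\int_0^T(h-c)^2d\Lam=\frac43N^2$. The studentized statistics are therefore
\begin{equation}\label{eq:tau}
\tau=\frac{\sqrt3}{\Lam_T^{3/2}}\int_0^TR_u\,d\Lam_u,\qquad
\tau^0=\frac{\sqrt3}{N}\Bigl(\int_0^TR_u\,d\Lam_u-cR_T\Bigr).
\end{equation}
A constant drift added to $R$ does not change $\tau^0$. JOR obtain $\tau$ and $\tau^0$ as probability limits of feasible statistics when the sampling interval tends to zero. All our results concern these limits.

A superscript $(k)$ marks a quantity computed on $((k-1)T,kT]$. The aggregate mean test rejects for large $|\sqrt K\,\bar\tau_K|$, where $\bar\tau_K=K^{-1}\sum_{k\le K}\tau^{(k)}$. Its demeaned version uses $\tau^{0,(k)}$.

\subsection{Volatility dynamics}

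\begin{model}[Geometric volatility]\label{m:geo}
$d\sigma_t=\mu\sigma_t\,dt+\xi\sigma_t\,dB_t$, with constants $\sigma_0,\xi>0$ and $\mu\in\mathbb R$.
\end{model}

In the next two models $\sigma_t=e^{\ell(Y_t)}$. The function $\ell$ is smooth, nondecreasing and nonconstant, and each of its derivatives is bounded.

\begin{model}[Stationary diffusion]\label{m:dif}
$Y$ is the stationary solution of $dY_t=b(Y_t)\,dt+dB_t$. The drift $b$ is smooth, each of its derivatives is bounded, and $yb(y)\le C-y^2/C$ for some $C>0$.
\end{model}

\begin{model}[Fractional volatility]\label{m:frac}
$Y_t=\int_{-\infty}^tg(t-s)\,dB_s$ has continuous paths, and the past of $B$ belongs to $\F_0$. The kernel $g$ is positive, continuous and square integrable on $(0,\infty)$, with $g(r)\sim r^{H-1/2}$ as $r\downarrow0$ for some $H\in(0,1)$.
\end{model}

\begin{model}[Stationary Heston]\label{m:hes}
$v$ is the stationary solution of $dv_t=\kappa(\theta-v_t)\,dt+\xi\sqrt{v_t}\,dB_t$, with $\kappa,\theta,\xi>0$ \citep{Heston1993}. The Feller condition is not imposed.
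\end{model}

Model~\ref{m:frac} contains the long-memory model of \citet{CR1998}. There $H>1/2$, $\ell$ is linear, and $g(r)=(H-\frac12)\int_0^re^{-\kappa(r-x)}x^{H-3/2}dx$. The diffusions in Models~\ref{m:dif} and~\ref{m:hes} are reversible. In Models~\ref{m:dif}--\ref{m:hes} the sequence of windows is stationary and ergodic.

The first lemma shows that the direction of leverage is unambiguous in each model.

\begin{lemma}[Direction of leverage]\label{lem:direction}
In Models~\ref{m:geo}--\ref{m:hes}, $\tau$ and $\tau^0$ have moments of all orders, and
\[
\E[\tau]=\rho\,a(T),\qquad \E[\tau^0]=\rho\,a^0(T),
\]
where $a$ and $a^0$ are continuous on $(0,\infty)$ and do not depend on $\rho$. If $0\le s<t$, and $w>0$ is $\F_s$-measurable with moments of all orders, then
\begin{equation}\label{eq:positive}
\E[w(M_t-M_s)v_t]>0 .
\end{equation}
In particular, $\Cov(R_t,v_t)$ and $\E[L]$ have the sign of $\rho$ for all $t,T>0$.
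\end{lemma}

We call $a$ and $a^0$ the \emph{slopes}. A positive slope means that the statistic reports the direction of leverage correctly.

\section{Contribution}\label{sec:main}

\subsection{Geometric volatility: the slope in closed form}

For $\eta\in\mathbb R$ and $p,q>0$ define
\[
\Psi_\eta(p,q)=\frac{\sinh\{\eta(p-q)\}\,\sinh\{(p-q)/2\}}
{\cosh^3\{(p-q)/2\}\,\sqrt{\sinh p\,\sinh q}} .
\]
Off the diagonal, $\Psi_\eta$ has the sign of $\eta$.

\begin{theorem}[Exact slope under geometric volatility]\label{thm:geo}
In Model~\ref{m:geo}, let $\eta=\mu/\xi^2$. For every $T>0$,
\begin{equation}\label{eq:geo}
a(T)=-\frac{\sqrt3}{4\pi}\int_0^{\xi^2T}\frac{e^{-(\eta-1/2)^2t/2}}{t^{3/2}}
\int_0^\infty\!\!\int_0^\infty(p+q)\,e^{-(p+q)^2/(2t)}\,\Psi_\eta(p,q)\,dp\,dq\,dt .
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] if $\mu<0$, then $a$ is positive and strictly increasing;
\item[(ii)] if $\mu=0$, then $a(T)=0$ for every $T$;
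\item[(iii)] if $\mu>0$, then $a$ is negative and strictly decreasing.
\end{enumerate}
As $T\downarrow0$, $T^{-3/2}a(T)\to-\frac{\sqrt3}{12}\mu\xi$.
\end{theorem}

\begin{corollary}[Behavior of the aggregate mean test]\label{cor:test}
Consider Model~\ref{m:geo} with any $T>0$. If $\mu=0$, then for every $\rho$ the statistic $\sqrt K\,\bar\tau_K$ has a centered normal limit as $K\to\infty$, so the test is inconsistent. If $\mu>0$ and $\rho<0$, then $\sqrt K\,\bar\tau_K\to+\infty$ a.s., although $\E[R_T^3]<0$.
\end{corollary}

\begin{proof}
The statistic $\tau^{(k)}$ does not change when $\sigma$ is multiplied by a constant. It is therefore a function of the Brownian increments in window $k$ alone. Hence the $\tau^{(k)}$ are i.i.d., with finite variance and mean $\rho a(T)$. Apply the central limit theorem and the strong law.
\end{proof}

Case (ii) can be stated without reference to volatility.

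\begin{corollary}[A family of centered Brownian functionals]\label{cor:ery}
Let $Z$ be a standard Brownian motion, and let $S_T$ be the time at which $\int_0^s(1+Z_r)^{-2}dr$ reaches $T$. Then
\begin{equation}\label{eq:ery}
\E\Bigl[S_T^{-3/2}\int_0^{S_T}Z_s\,ds\Bigr]=0\qquad\text{for every }T>0 .
\end{equation}
Equivalently, with $\mathcal E_t=e^{B_t-t/2}$,
\[
\E\biggl[\frac{\int_0^T\mathcal E_t^3\,dt}{(\int_0^T\mathcal E_t^2\,dt)^{3/2}}\biggr]
=\E\biggl[\frac1{(\int_0^T\mathcal E_t^2\,dt)^{1/2}}\biggr].
\]
As $T\to\infty$, $S_T$ increases to the first hitting time of $-1$, and \eqref{eq:ery} passes to the limit. This recovers the centering property of \citet[Theorem~2.1]{ERY2014}.
\end{corollary}

\subsection{Stationary diffusions: short windows}

Geometric volatility is not stationary, but the cancellation behind Theorem~\ref{thm:geo} is general. A first-order calculation shows where it comes from. Take $T=\rho=1$ and $v_u\approx1+\varepsilon B_u$, and let $I=\int_0^1B_u\,du$. The numerator $\int R\,d\Lam$ has mean about $\varepsilon/2$. The factor $\Lam_1^{-3/2}\approx1-\frac32\varepsilon I$ contributes $-\frac32\varepsilon\E[I^2]=-\varepsilon/2$. The next theorem identifies what remains.

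\begin{theorem}[Short-window slope]\label{thm:dif}
In Model~\ref{m:dif}, as $T\downarrow0$,
\begin{equation}\label{eq:dif}
a(T)=-\frac{\sqrt3}{24}\,T^{3/2}\,
\E\Bigl[\bigl\{\ell'\,(b'+\ell''+\ell'^2)\bigr\}(Y_0)\Bigr]+O(T^2).
\end{equation}
\end{theorem}

Since $\ell''+\ell'^2=(e^\ell)''/e^\ell$, the sign is decided by a comparison between the mean reversion $-b'$ of the factor and the convexity of volatility in the factor.

\begin{corollary}[Sign reversal in stationary models]\label{cor:lognormal}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\log\sigma$ be a stationary Ornstein--Uhlenbeck process. For all sufficiently small $T$, the slope $a(T)$ is positive if $\Var(\log\sigma_0)<\frac12$ and negative if $\Var(\log\sigma_0)>\frac12$.
\item[(ii)] In any instance of Model~\ref{m:dif}, replace $\sigma$ by $\sigma^n$. For each sufficiently large $n$, the slope $a(T)$ is negative for all sufficiently small $T$.
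\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $b(y)=-\kappa y$ and $\ell'\equiv\xi$. The expectation in \eqref{eq:dif} is $\xi(\xi^2-\kappa)$, and $\Var(\log\sigma_0)=\xi^2/(2\kappa)$. For (ii), the expectation is a cubic in $n$ with leading coefficient $\E[\ell'(Y_0)^3]>0$.
\end{proof}

With $\ell$ bounded, the examples in (ii) satisfy all three assumptions of JOR: volatility bounded above and below, martingale returns, and stationary ergodic windows.

\subsection{Heston framework: the slope in closed form}

Put $\gamma=2\kappa\theta/\xi^2$ and $\phi=\kappa T/2$. For $m\ge0$ let $\omega=\sqrt{\phi^2+m^2}$, and define
\begin{gather*}
j_n=\Bigl(\frac1\omega\frac{d}{d\omega}\Bigr)^n\frac{\sinh\omega}{\omega},\qquad
\Delta=\phi\cosh\omega+\bigl(\phi^2+\tfrac12m^2\bigr)j_0,\\
\psi(u)=\cosh\omega u+\frac\phi\omega\sinh\omega u,\qquad
s(u)=\frac{\psi(u)\psi(1-u)}{\Delta},\qquad \bar s=\int_0^1s(u)\,du .
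\end{gather*}
Each $j_n$ is positive, being a power series in $\omega^2$ with positive coefficients.

\begin{theorem}[Exact slope under stationary Heston dynamics]\label{thm:hes}
In Model~\ref{m:hes},
\begin{equation}\label{eq:hes}
a(T)=\gamma\sqrt{\frac3{2\pi}}\int_0^\infty m^2\Bigl(\frac{\phi e^\phi}{\Delta}\Bigr)^{\gamma}
\biggl\{\frac{\phi(j_1+\phi j_2)}{2\Delta}+(\gamma+1)\int_0^1(s(u)-\bar s)^2du\biggr\}dm .
\end{equation}
In particular, $a(T)>0$ for all $\kappa,\theta,\xi,T>0$.
\end{theorem}

This verifies the condition $a\neq0$ of JOR (Remark~1) for the undemeaned statistic in the stationary Heston model. By the ergodic theorem, the test is then consistent against every $\rho\ne0$ and rejects in the correct tail. Theorems~\ref{thm:geo} and~\ref{thm:dif} show that this conclusion depends on the model.

\section{Empirical Implementation -- the demeaned statistic}\label{sec:demeaned}

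\subsection{The slope under demeaning}

The statistic that JOR apply to data is $\tau^0$. In Model~\ref{m:dif} set $H=\frac12$. In Models~\ref{m:dif} and~\ref{m:frac} let
\[
C_H=\frac{\sqrt3\;\E[\ell'(Y_0)]}{(H+\frac12)(H+\frac32)(H+\frac52)}>0 .
\]

\begin{theorem}[Sign of the demeaned slope]\label{thm:dem}
\leavevmode
\begin{enumerate}
\item[(i)] In Models~\ref{m:dif} and~\ref{m:frac}, as $T\downarrow0$,
\[
T^{-H}a(T)\to C_H\bigl(\tfrac12-H\bigr),\qquad
T^{-H}a^0(T)\to3C_H\bigl(\tfrac56-H\bigr).
\]
\item[(ii)] For every $T>0$ there is an instance of Model~\ref{m:dif}, with $\sigma$ bounded and bounded away from zero, in which $a^0(T)<0$. In the same instance, $a^0(T')=0$ for some $T'\in(0,T)$.
\end{enumerate}
\end{theorem}

On short windows, demeaning thus moves the critical Hurst index from $1/2$ to $5/6$. It gives the correct sign there for every diffusion of Model~\ref{m:dif}, but not for the Comte--Renault model with $H>5/6$. The example in (ii) is a factor with two stable regimes.

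\begin{remark}[Comparison with the simulations of JOR]
For $H=\frac12$, the leading term of $a^0$ is $\frac{\sqrt3}6\E[\ell'(Y_0)]\sqrt T$. At the baseline calibration of JOR, log-volatility initially has diffusion coefficient $\xi/(2\sqrt\theta)=0.75$, and $T=1/12$. Using this value for $\ell'$ gives $0.0625$, against their simulated slope of $0.0655$. The comparison is informal, since their design is not an instance of Model~\ref{m:dif}.
\end{remark}

\subsection{Restoring the sign by pooling}

The reversals arise because each window is divided by a quantity that reacts to its own returns. Summing before dividing is the usual way to reduce ratio bias \citep{NP2021,JOR2026b}. Here it also preserves the exact null law. We scale each window by the integrated variance of the preceding one, and set
\[
w_k=\bigl(\Lam_T^{(k-1)}\bigr)^{-3/2},\qquad
\Theta_K=\frac{\sum_{k=2}^Kw_kL^{0,(k)}}{\bigl(\sum_{k=2}^Kw_k^2\,V^{0,(k)}\bigr)^{1/2}} .
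\]
The statistic is invariant to window-constant drifts, and it uses only quantities that JOR already estimate.

\begin{proposition}[Size and power of the pooled statistic]\label{prop:pool}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\sigma$ be any c\`adl\`ag volatility that is independent of $W$ and has positive integrated variance in each window. Then $\Theta_K\sim\mathcal N(0,1)$ for every $K\ge2$.
\item[(ii)] In Models~\ref{m:geo}--\ref{m:hes}, for every $T>0$, $\Theta_K/\sqrt K\to\rho\,a^*(T)$ a.s., where $a^*(T)>0$.
\item[(iii)] In Models~\ref{m:dif} and~\ref{m:frac}, $T^{-H}a^*(T)\to4C_H$ as $T\downarrow0$. In particular, $a^*(T)/a^0(T)\to4$ in Model~\ref{m:dif}.
\end{enumerate}
\end{proposition}

In the Gaussian power approximation of JOR, power depends on the slope times $\sqrt K$. In that approximation, the factor $4$ corresponds to one sixteenth as many short windows.

\section{Conclusion}\label{sec:conclusion}

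Studentizing $[R,R^2]$ within a window gives an exact null law, but it changes what the mean measures under the alternative. Under geometric volatility, the mean of $\tau$ has the sign of $-\mu\rho$, and it vanishes identically for SABR volatility. Under stationary Heston dynamics it has the sign of $\rho$. Other stationary models reverse the sign, with or without demeaning. The pooled statistic has the sign of $\rho$ in all four models.

These results are compatible with the theorems of JOR, whose power statement assumes a nonzero mean. They show that the tail in which the test rejects identifies the direction of leverage only under further assumptions on volatility. We have not determined the sign of $a^0$ at a general window length in Models~\ref{m:geo} and~\ref{m:hes}, and we have not studied the error from discrete sampling.

\appendix
\section{Appendix}

\subsection{Preliminaries}

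Let $D$ be the Malliavin derivative with respect to $(B_t)_{t\ge0}$, with $\F_0$ held fixed. We use the duality formula
\begin{equation}\label{eq:duality}
\E\Bigl[X\int_0^T\zeta_u\,dB_u\Bigr]=\E\int_0^T\zeta_u\,D_uX\,du ,
\end{equation}
valid for $X\in\mathbb D^{1,2}$ and adapted square-integrable $\zeta$ \citep[Section~1.3]{Nualart2006}.

Model~\ref{m:geo} also has the form $\sigma=e^{\ell(Y)}$, with $\ell'\equiv\xi$ and $Y$ a Brownian motion with drift. In Models~\ref{m:geo}--\ref{m:frac}, for $u<t$,
\begin{equation}\label{eq:Dv}
D_uv_t=2\ell'(Y_t)\,v_t\,J_{u,t},
\end{equation}
where $J_{u,t}$ equals $1$, $\exp\int_u^tb'(Y_r)\,dr$ and $g(t-u)$, respectively. For $u>t$, $D_uv_t=0$.

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
In Models~\ref{m:geo}--\ref{m:frac}, $Y_t$ has sub-Gaussian tails and $\ell$ is Lipschitz. (In Model~\ref{m:dif} the stationary density is proportional to $\exp(2\int_0^yb)$.) Hence $v_t$ has all positive and negative moments, locally uniformly in $t$. By Jensen's inequality, so does $\Lam_T/T$, uniformly over bounded $T$. In Model~\ref{m:hes}, $v_t$ has a gamma law. There $\Lam_T$ has all negative moments, because the transform $\mathcal Z(m)$ in \eqref{eq:tilt} below decays exponentially.

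By the Burkholder--Davis--Gundy inequality, $\tau$ and $\tau^0$ are bounded in every $L^q$, locally uniformly in $T>0$. They are pathwise continuous in $T$, so their means are continuous. Given $\F_0$ and $B$, the process $\int\sigma\,dB^\perp$ is centered. The means are therefore $\rho$ times their values for $R=M$.

In Models~\ref{m:geo}--\ref{m:frac}, duality shows that the left side of \eqref{eq:positive} equals $\int_s^t\E[w\sigma_uD_uv_t]\,du$. This is positive by \eqref{eq:Dv}, since $Y_t$ has full support. In Model~\ref{m:hes}, call the left side $e(t)$. It\^o's formula gives $e'(t)=-\kappa e(t)+\xi\E[wv_t]$ with $e(s)=0$, so $e(t)>0$. Finally, $\Cov(R_t,v_t)=\rho\E[M_tv_t]$ and $\E[L]=2\int_0^T\Cov(R_t,v_t)\,dt$.
\end{proof}

For a positive continuous path $f$ on $[0,1]$, compute $\Lam=\Lam_1$, $h$, $c$ and $N$ with $f$ in place of $v$ and with $T=1$. For $0<x<z<1$ define
\begin{align*}
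\K_f(x,z)&=\Lam^{-3/2}\Bigl(1-\frac{3h_x}{2\Lam}\Bigr),\\
\K^0_f(x,z)&=\frac1N\Bigl\{1-z-\frac32(h_x-c)\,\frac{(\Lam-c)^2(1-z)+c^2z}{N^2}\Bigr\}.
\end{align*}
These are the functional derivatives of $h_x/\Lam^{3/2}$ and $(h_x-c)/N$ with respect to $f(z)$. Both are homogeneous of degree $-3/2$ in $f$, and both are bounded in absolute value by a constant times $\Lam^{-3/2}$.

\begin{lemma}[Representation of the slopes]\label{lem:trace}
In Models~\ref{m:geo}--\ref{m:frac}, with $f(z)=v_{Tz}$,
\begin{equation}\label{eq:trace}
a(T)=\sqrt{3T}\iint_{0<x<z<1}\E\bigl[\sigma_{Tx}\,(D_{Tx}v_{Tz})\,\K_f(x,z)\bigr]\,dx\,dz .
\end{equation}
The same formula holds for $a^0(T)$ with $\K^0_f$ in place of $\K_f$.
\end{lemma}

\begin{proof}
By \eqref{eq:Dv} and the moment bounds above, $v_t\Lam_T^{-3/2}$, $v_t/N$ and $c/N$ belong to $\mathbb D^{1,2}$. Duality and Fubini's theorem give
\[
\int_0^T\E[M_tv_t\Lam_T^{-3/2}]\,dt
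=\E\int_0^T\sigma_u\int_u^TD_u(v_t\Lam_T^{-3/2})\,dt\,du
=\E\int_0^T\sigma_u\,D_u(h_u\Lam_T^{-3/2})\,du .
\]
In the same way, $a^0(T)=\sqrt3\,\E\int_0^T\sigma_uD_u\{(h_u-c)/N\}\,du$. Now apply the chain rule and substitute $u=Tx$. Both ratios equal $T^{-1/2}$ times their values for $f$, which gives the factor $\sqrt T$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}: the martingale statistic}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
By scaling, take $\sigma_0=\xi=1$. Then $\sigma_t=e^{B_t+\nu t}$ with $\nu=\eta-\frac12$. Write $A_t^{(\nu)}=\int_0^te^{2(B_s+\nu s)}ds$.

\emph{Step 1: splitting the window.} Here $\int_u^TD_uv_t\,dt=2h_u$, so Lemma~\ref{lem:trace} gives
\[
a(T)=\sqrt3\int_0^T\E[\sigma_uF(\Lam_u,h_u)]\,du,\qquad
F(P,Q)=\frac{Q(2P-Q)}{(P+Q)^{5/2}} .
\]
Since $|F|\le2(P+Q)^{-1/2}$, the Cauchy--Schwarz inequality gives $\int_0^T\sigma_u|F(\Lam_u,h_u)|\,du\le2\sqrt T$.

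By homogeneity, $\sigma_uF(\Lam_u,h_u)=F(\Lam_u/v_u,\,h_u/v_u)$. The two arguments on the right depend on the increments of $B$ before and after $u$, so they are independent. The second has the law of $A^{(\nu)}_{T-u}$. By time reversal, the first has the law of $A_u^{(-\nu)}$. Hence, for $\lambda>0$,
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\lambda T}a(T)\,dT=\frac{\sqrt3}{\lambda^2}\,\E[F(P,Q)],
\end{equation}
where $P$ and $Q$ are independent. They are distributed as $A^{(-\nu)}$ and $A^{(\nu)}$ evaluated at an independent exponential time of rate $\lambda$.

\emph{Step 2: the laws of $P$ and $Q$.} Put
\[
m=\sqrt{2\lambda+\nu^2},\qquad \alpha=\frac{m+\nu}2,\qquad \beta=\frac{m-\nu}2,
\]
so that $\alpha\beta=\lambda/2$. The theorem of \citet{Yor1992} states that $Q$ has the law of $U/(2G)$, where $U\sim\mathrm{Beta}(1,\alpha)$ and $G\sim\mathrm{Gamma}(\beta,1)$ are independent; see also \citet{MY2005}. For $P$, the parameters $\alpha$ and $\beta$ are interchanged. Thus, for $\operatorname{Re}t=0$,
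\begin{align*}
\E[Q^{-t}]&=2^t\,\frac{\Gamma(\beta+t)}{\Gamma(\beta)}\,
\frac{\Gamma(1-t)\Gamma(\alpha+1)}{\Gamma(\alpha+1-t)},\\
\E[P^{t-1/2}]&=2^{1/2-t}\,\frac{\Gamma(\alpha+\frac12-t)}{\Gamma(\alpha)}\,
\frac{\Gamma(\frac12+t)\Gamma(\beta+1)}{\Gamma(\beta+\frac12+t)} .
\end{align*}
Let $\varphi(x)=\Gamma(\frac14+\frac x2)/\Gamma(\frac34+\frac x2)$. Note that $\beta=\frac14+\frac{m-\eta}2$ and $\alpha+\frac12=\frac14+\frac{m+\eta}2$. Two applications of the reflection formula give
\begin{equation}\label{eq:product}
\Gamma(t)\Gamma(\tfrac12-t)\,\E[Q^{-t}]\,\E[P^{t-1/2}]
=\frac{\sqrt2\,\pi^2\lambda}{\sin2\pi t}\,\varphi(m-\eta+2t)\,\varphi(m+\eta-2t).
\end{equation}

\emph{Step 3: a Mellin--Barnes integral.} Mellin inversion of the beta integral gives
\[
(P+Q)^{-1/2}=\frac1{2\pi i\sqrt\pi}\int_{\operatorname{Re}t=1/4}
\Gamma(t)\Gamma(\tfrac12-t)\,Q^{-t}P^{t-1/2}\,dt .
\]
Direct differentiation shows that $F=-4(Q\partial_Q)^2(P+Q)^{-1/2}$. So $F$ has the same representation with an extra factor $-4t^2$. This factor removes the pole at $t=0$, and the integrand decays exponentially in $|\operatorname{Im}t|$. We may therefore move the contour to $t=iy$. Since $\E[P^{-1/2}]<\infty$, we may also take expectations inside the integral. By \eqref{eq:product},
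\begin{equation}\label{eq:odd}
\E[F(P,Q)]=-2\sqrt{2\pi}\,\lambda\int_{\mathbb R}\frac{iy^2}{\sinh2\pi y}\,
\varphi(m-\eta+2iy)\,\varphi(m+\eta-2iy)\,dy .
\end{equation}
For $\eta=0$ the integrand is odd. This symmetry is the reason for case (ii).

\emph{Step 4: inversion.} The beta integral also gives
\[
\varphi(x)=\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-xp}}{\sqrt{\sinh p}}\,dp,
\qquad\operatorname{Re}x>-\tfrac12 .
\]
This applies to both factors in \eqref{eq:odd}, because $m>|\nu|$. Their product is
\[
\frac2\pi\int_0^\infty\!\!\int_0^\infty
\frac{e^{-m(p+q)}\,e^{(\eta-2iy)(p-q)}}{\sqrt{\sinh p\,\sinh q}}\,dp\,dq .
\]
Differentiating the classical integral $\int_{\mathbb R}\sin(2yr)/\sinh(2\pi y)\,dy=\frac12\tanh(r/2)$ twice in $r$ yields
\[
\int_{\mathbb R}\frac{iy^2e^{-2iyr}}{\sinh2\pi y}\,dy=\frac{\sinh(r/2)}{16\cosh^3(r/2)} .
\]
Insert these two formulas in \eqref{eq:odd}, with $r=p-q$. The triple integral converges absolutely. Symmetrizing in $(p,q)$ replaces $e^{\eta(p-q)}$ by $\sinh\{\eta(p-q)\}$. With \eqref{eq:laplace}, we obtain
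\[
\int_0^\infty e^{-\lambda T}a(T)\,dT
=-\frac{\sqrt3}{2\sqrt{2\pi}\,\lambda}\int_0^\infty\!\!\int_0^\infty e^{-m(p+q)}\,\Psi_\eta(p,q)\,dp\,dq .
\]
For $x>0$,
\[
e^{-mx}=\int_0^\infty e^{-\lambda t}\,\frac{x}{\sqrt{2\pi t^3}}\,e^{-x^2/(2t)-\nu^2t/2}\,dt .
\]
Since $\Psi_\eta$ has constant sign, Tonelli's theorem shows that the two sides of \eqref{eq:geo} have the same finite Laplace transform. Both are continuous in $T$, so they coincide. Statements (i)--(iii) follow from the sign of $\Psi_\eta$.

\emph{Step 5: short windows.} Replace $(p,q)$ by $\sqrt t\,(p,q)$ in \eqref{eq:geo}. The bound $|\Psi_\eta|\le|\eta|(p-q)^2e^{|\eta(p-q)|}/(2\sqrt{pq})$ permits dominated convergence. As $t\downarrow0$, the double integral divided by $t^2$ tends to
\[
\frac\eta2\int_0^\infty\!\!\int_0^\infty(p+q)e^{-(p+q)^2/2}\,\frac{(p-q)^2}{\sqrt{pq}}\,dp\,dq=\frac{\pi\eta}2 .
\]
Integrating in $t$ gives $(\xi^2T)^{-3/2}a(T)\to-\frac{\sqrt3}{12}\eta$.
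\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ery}]
Take $\mu=0$ and $\sigma_0=\xi=\rho=1$, so that $\sigma=\mathcal E=1+M$. Write $M_t=Z_{\Lam_t}$ by the Dambis--Dubins--Schwarz theorem. Then $\int_0^{\Lam_T}(1+Z_s)^{-2}ds=T$, so $\Lam_T=S_T$. Moreover,
\[
\int_0^{S_T}Z_s\,ds=\int_0^TM_u\,d\Lam_u=\int_0^T\mathcal E_t^3\,dt-\int_0^T\mathcal E_t^2\,dt .
\]
Both identities now follow from Theorem~\ref{thm:geo}(ii).

Since $\mathcal E_t>0$ and $\mathcal E_t\to0$, the limit $S_\infty$ is the first hitting time of $-1$ by $Z$. Let $\Xi=\sup_{s>0}|Z_s|/\max(s^{3/8},s^{5/8})$. It is finite by the law of the iterated logarithm, and square integrable by Fernique's theorem. For $T\ge1$, the variable in \eqref{eq:ery} is bounded in absolute value by $\Xi\,(S_1^{-1/8}+S_\infty^{1/8})$. This bound is integrable, because $\E[S_1^{-1/4}]$ and $\E[S_\infty^{1/4}]$ are finite. Dominated convergence applies.
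\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dif}]
Write $v=e^{2\ell}$ also for the variance as a function of the factor, and let $\A=\frac12\partial_y^2+b\,\partial_y$. Fix $x\in(0,1)$, put $\bar x=1-x$, and define
\[
P=\int_0^xv_{Tz}\,dz,\qquad Q=\int_x^1v_{Tz}\,dz,\qquad
U=\int_x^1v'(Y_{Tz})\,J_{Tx,Tz}\,dz .
\]
By Lemma~\ref{lem:trace},
\begin{equation}\label{eq:PQU}
a(T)=\sqrt{3T}\int_0^1\E[\sigma_{Tx}\,G(P,Q)\,U]\,dx,\qquad
G(P,Q)=\frac{P-Q/2}{(P+Q)^{5/2}} .
\end{equation}

\emph{Step 1: conditional moments.} Condition on $Y_{Tx}=y$, and evaluate all functions at $y$. By reversibility and the Markov property, the reversed past and the future are independent copies of the diffusion started at $y$. In particular, $P$ is independent of $(Q,U)$. It\^o's formula gives
\begin{align*}
dv(Y_t)&=\A v(Y_t)\,dt+v'(Y_t)\,dB_t,\\
d\{v'(Y_t)J_{u,t}\}&=J_{u,t}\bigl\{(\A v)'(Y_t)\,dt+v''(Y_t)\,dB_t\bigr\}.
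\end{align*}
The deviations $\tilde P=P-xv$, $\tilde Q=Q-\bar xv$ and $\tilde U=U-\bar xv'$ are therefore $O(T^{1/2})$ in every $L^q$. Up to errors $O(T^{3/2})$,
\begin{align*}
\E\tilde P&=\tfrac12Tx^2\A v, &\E\tilde Q&=\tfrac12T\bar x^2\A v, &\E\tilde U&=\tfrac12T\bar x^2(\A v)',\\
\E\tilde P^2&=\tfrac13Tx^3v'^2, &\E\tilde Q^2&=\tfrac13T\bar x^3v'^2, &\E\tilde Q\tilde U&=\tfrac13T\bar x^3v'v'' .
\end{align*}
By independence, $\E\tilde P\tilde Q$ and $\E\tilde P\tilde U$ are $O(T^2)$. The assumptions on $b$ and $\ell$ make all error constants at most $Ce^{C|y|}$, uniformly in $x$ and in $T\le1$. This bound is integrable under the stationary law.

\emph{Step 2: Taylor expansion.} Expand $G(P,Q)U$ to second order about $(xv,\bar xv,\bar xv')$. Derivatives of $G$ of order $n$ are bounded by $C_n(P+Q)^{-3/2-n}$. Along the segment used in the remainder, the sum of the first two coordinates is at least $\min(v,\Lam_T/T)$, which has bounded negative moments. By H\"older's inequality, the remainder contributes $O(T^{3/2})$ to the expectation in \eqref{eq:PQU}. Up to this error, that expectation is the stationary mean of
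\begin{multline*}
\frac{v'}v\,\bar xG+T\Bigl\{\frac{(\A v)'}{2v}\,\bar x^2G
+\frac{v'\A v}{2v^2}\bigl(\bar xx^2G_P+\bar x^3G_Q\bigr)\\
+\frac{v'v''}{3v^2}\,\bar x^3G_Q
+\frac{v'^3}{6v^3}\bigl(\bar xx^3G_{PP}+\bar x^4G_{QQ}\bigr)\Bigr\}.
\end{multline*}
Here $G$ and its derivatives are evaluated at $(x,\bar x)$:
\begin{gather*}
G=1-\tfrac32\bar x,\qquad G_P=-\tfrac32+\tfrac{15}4\bar x,\qquad G_Q=-3+\tfrac{15}4\bar x,\\
G_{PP}=\tfrac{15}4-\tfrac{105}8\bar x,\qquad G_{QQ}=\tfrac{45}4-\tfrac{105}8\bar x .
\end{gather*}
The functions $\bar xG$, $\bar xx^2G_P$ and $\bar x^3G_Q$ integrate to zero over $(0,1)$. The functions $\bar x^2G$, $\bar xx^3G_{PP}$ and $\bar x^4G_{QQ}$ integrate to $-\frac1{24}$, $-\frac1{32}$ and $\frac1{16}$. Hence
\[
a(T)=\sqrt3\,T^{3/2}\,\E\Bigl[-\frac{(\A v)'}{48v}+\frac{v'^3}{192v^3}\Bigr]+O(T^2).
\]

\emph{Step 3: stationarity.} We have $v'^3/v^3=8\ell'^3$ and
\[
\frac{(\A v)'}{v}=(2b\ell''+\ell''')+2\bigl\{2b\ell'^2+(\ell'^2)'\bigr\}
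+2\ell'b'+2\ell'\ell''+4\ell'^3 .
\]
Integration by parts against the stationary density gives $\E[2bf+f']=0$ for $f=\ell''$ and for $f=\ell'^2$. The first two groups of terms drop out, and \eqref{eq:dif} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hes}]
Replace $v_t$ by $4v_{Tt}/(\xi^2T)$, which does not change $\tau$. The window becomes $[0,1]$, and
\[
dv_t=2(\gamma-\phi v_t)\,dt+2\sqrt{v_t}\,dB_t .
\]
The stationary law is gamma with shape $\gamma$ and rate $\phi$. Write $\Lam=\Lam_1$.

\emph{Step 1: removing the stochastic integral.} Since $2M_u=v_u-v_0-2\gamma u+2\phi\Lam_u$,
\[
2\int_0^1M_u\,d\Lam_u=\int_0^1v_u^2\,du-v_0\Lam-2\gamma\int_0^1uv_u\,du+\phi\Lam^2 .
\]
Reversibility gives $\E[\int_0^1uv_u\,du\mid\Lam]=\Lam/2$. Therefore
\begin{equation}\label{eq:hes1}
\frac2{\sqrt3}\,a=\E\Bigl[\Lam^{-3/2}\int_0^1v_u^2\,du\Bigr]
+\E\bigl[\Lam^{-1/2}(\phi\Lam-v_0-\gamma)\bigr].
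\end{equation}

\emph{Step 2: tilted moments.} The bond-price formula of \citet{CIR1985} reads
\[
\E\bigl[e^{-m^2\Lam_t/2}\bigm| v_0=x\bigr]
=\Bigl(\frac{e^{\phi t}}{\psi(t)}\Bigr)^{\gamma}
\exp\Bigl\{-\frac x2\Bigl(\frac{\psi'(t)}{\psi(t)}-\phi\Bigr)\Bigr\}.
\]
Apply it to the reversed past and to the future, given $v_u=x$. The quantity $\psi'(u)\psi(1-u)+\psi(u)\psi'(1-u)$ does not depend on $u$, and it equals $2\Delta$. Multiplying by the stationary density, we find
\begin{equation}\label{eq:tilt}
\E\bigl[e^{-m^2\Lam/2};\,v_u\in dx\bigr]
=\mathcal Z(m)\,\frac{x^{\gamma-1}e^{-x/s(u)}}{\Gamma(\gamma)\,s(u)^\gamma}\,dx,
\qquad \mathcal Z(m)=\Bigl(\frac{\phi e^\phi}\Delta\Bigr)^\gamma .
\end{equation}
The first two moments of this measure are $\gamma s(u)\mathcal Z$ and $\gamma(\gamma+1)s(u)^2\mathcal Z$. Also $\Lam^{-1/2-n}=\sqrt{2/\pi}\int_0^\infty m^{2n}e^{-m^2\Lam/2}dm$ for $n=0,1$. Thus \eqref{eq:hes1} becomes
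\begin{equation}\label{eq:hes2}
a=\gamma\sqrt{\frac3{2\pi}}\int_0^\infty\mathcal Z\,
\Bigl\{(\gamma+1)m^2\int_0^1s(u)^2du+\phi\bar s-s(0)-1\Bigr\}dm .
\end{equation}

\emph{Step 3: integration by parts.} Let subscripts $m$ denote derivatives. The identity $-\mathcal Z_m=m\E[\Lam e^{-m^2\Lam/2}]=m\gamma\bar s\mathcal Z$ gives $m\bar s=\Delta_m/\Delta$. Since $\Delta_m$ vanishes at $m=0$ and $\Delta$ grows exponentially,
\[
(\gamma+1)\int_0^\infty\mathcal Z\,m^2\bar s^2\,dm=\int_0^\infty\mathcal Z\,\frac{\Delta_{mm}}\Delta\,dm .
\]
In \eqref{eq:hes2}, write $\int s^2=\bar s^2+\int(s-\bar s)^2$ and $s(0)=\psi(1)/\Delta$. Formula \eqref{eq:hes} follows once we show that
\begin{equation}\label{eq:algebra}
\Delta_{mm}+\frac\phi m\Delta_m-\psi(1)-\Delta=\tfrac12\phi m^2(j_1+\phi j_2).
\end{equation}
Let $\mathcal D=m^{-1}\partial_m=\omega^{-1}\partial_\omega$ and $d=\phi^2+m^2/2$. Then
\[
\mathcal D\Delta=(\phi+1)j_0+d\,j_1,\qquad
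\mathcal D^2\Delta=(\phi+2)j_1+d\,j_2,\qquad
\Delta_{mm}=\mathcal D\Delta+m^2\mathcal D^2\Delta .
\]
Using $\psi(1)=\cosh\omega+\phi j_0$ and $\cosh\omega=j_0+\omega^2j_1$, the left side of \eqref{eq:algebra} equals
\[
\tfrac12m^2\bigl\{-j_0+(\phi+3)j_1+(\omega^2+\phi^2)j_2\bigr\}.
\]
The recurrence $j_0=3j_1+\omega^2j_2$ turns this into the right side.
\end{proof}

\subsection{Proofs for Section~\ref{sec:demeaned}: the demeaned statistic}

\begin{proof}[Proof of Theorem~\ref{thm:dem}]
At the constant path $f\equiv1$, we have $\K_1=(3x-1)/2$ and $\K_1^0=\frac12+3x-2z$. Integrating at a fixed lag $r=z-x$ gives
\begin{equation}\label{eq:lags}
\begin{aligned}
\int_0^{1-r}2\K_1(x,x+r)\,dx&=\tfrac12(1-r)(1-3r),\\
\int_0^{1-r}2\K^0_1(x,x+r)\,dx&=(1-r)(2-5r).
\end{aligned}
\end{equation}

(i) Insert \eqref{eq:Dv} in \eqref{eq:trace}. As $T\downarrow0$, the factor $T^{1/2-H}J_{Tx,Tz}$ tends to $(z-x)^{H-1/2}$, and it is bounded by a constant multiple of this limit. By path continuity and homogeneity, the remaining factor $2\ell'(Y_{Tz})\sigma_{Tx}v_{Tz}\K_f$ tends a.s.\ to $2\ell'(Y_0)\K_1$. It is bounded in $L^2$, uniformly in $x$, $z$ and $T\le1$. The same statements hold for $\K^0$. Dominated convergence and \eqref{eq:lags} give
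\begin{align*}
T^{-H}a(T)&\to\sqrt3\,\E[\ell'(Y_0)]\int_0^1\tfrac12r^{H-1/2}(1-r)(1-3r)\,dr=C_H(\tfrac12-H),\\
T^{-H}a^0(T)&\to\sqrt3\,\E[\ell'(Y_0)]\int_0^1r^{H-1/2}(1-r)(2-5r)\,dr=C_H(\tfrac52-3H).
\end{align*}

(ii) Put $\lambda=4/T$. For $n\ge2$, choose a smooth odd drift $b$ with $|b'|\le\lambda$, such that $b'=\lambda$ on $[-n,n]$ and $b'=-\lambda$ outside $[-n-1,n+1]$. Fix a smooth, nondecreasing, nonconstant $\ell_0$ whose derivative is supported in $[-1,1]$, and let $\ell=\varepsilon\ell_0$. This is an instance of Model~\ref{m:dif} with volatility bounded above and below.

For fixed $n$, $v\to1$ uniformly as $\varepsilon\downarrow0$. By Lemma~\ref{lem:trace}, stationarity and \eqref{eq:lags},
\begin{equation}\label{eq:eps}
\frac{a^0(T)}{\varepsilon}\to\sqrt{3T}\int_0^1(1-r)(2-5r)\,\E[\ell_0'(Y_{Tr})J_{0,Tr}]\,dr .
\end{equation}
By reversibility, the expectation equals $\E[\ell_0'(Y_0)J_{0,Tr}]$.

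Until it leaves $[-n,n]$, the factor solves $dY=\lambda Y\,dt+dB$. The probability of leaving by time $T$ therefore tends to zero as $n\to\infty$, uniformly over starting points in $[-1,1]$. We always have $0\le J_{0,Tr}\le e^{4r}$, and the upper bound is attained when there is no exit. Hence
\[
\frac{\E[\ell_0'(Y_0)J_{0,Tr}]}{\E[\ell_0'(Y_0)]}\to e^{4r}\qquad(n\to\infty),
\]
uniformly in $r\in[0,1]$. Now
\[
\int_0^1(1-r)(2-5r)e^{4r}\,dr=-\frac{e^4+35}{32}<0 .
\]
So the limit in \eqref{eq:eps} is negative for large $n$. Fix such an $n$, and then a small $\varepsilon$, to obtain $a^0(T)<0$. By (i), $a^0$ is positive near zero in this model. By continuity, it vanishes somewhere in $(0,T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
(i) We use the conditioning argument of JOR. Given the volatility path, the $L^{0,(k)}$ are Wiener integrals over disjoint intervals, with variances $V^{0,(k)}$, and the weights $w_k$ are constants. Thus $\Theta_K$ is conditionally standard normal, and hence also unconditionally.

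(ii) The pairs $(w_kL^{0,(k)},\,w_k^2V^{0,(k)})$ are integrable, by the moment bounds in the proof of Lemma~\ref{lem:direction}. They are stationary and ergodic in Models~\ref{m:dif}--\ref{m:hes}. The same holds in Model~\ref{m:geo}, where scale invariance makes them a fixed function of the Brownian increments in windows $k-1$ and $k$. By the ergodic theorem,
\[
\frac{\Theta_K}{\sqrt K}\to\frac{\E[w_2L^{0,(2)}]}{\E[w_2^2V^{0,(2)}]^{1/2}}\qquad\text{a.s.}
\]
The weight $w_2$ is $\F_T$-measurable, so the martingale property gives
\[
\E[w_2L^{0,(2)}]=2\rho\int_0^T\Bigl(1-\frac tT\Bigr)\E\bigl[w_2(M_{T+t}-M_T)\,v_{T+t}\bigr]\,dt .
\]
The integral is positive by \eqref{eq:positive}.

(iii) By duality, the last display equals
\[
2\rho\,T^2\iint_{0<x<z<1}(1-z)\,\E\bigl[w_2\,\sigma_{T+Tx}\,D_{T+Tx}v_{T+Tz}\bigr]\,dx\,dz .
\]
As $T\downarrow0$, $T^{3/2}w_2\to v_0^{-3/2}$ and $w_2^2V^{0,(2)}\to\frac13$ a.s., and both quantities are bounded in every $L^q$. The argument for Theorem~\ref{thm:dem}(i) now gives
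\[
T^{-H}a^*(T)\to2\sqrt3\,\E[\ell'(Y_0)]\int_0^1r^{H-1/2}(1-r)^2\,dr=4C_H .
\]
In Model~\ref{m:dif}, $T^{-1/2}a^0(T)\to C_{1/2}$, so the ratio tends to $4$.
\end{proof}

\end{document}
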